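\documentclass{article}

\usepackage[a4paper, total={7in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newcommand\N{\mathbb{N}}
\newcommand\Z{\mathbb{Z}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\proba{\mathbb{P}}
\newcommand\e{\mathrm{e}}
\newcommand\ind{\mathbf{1}}
\newcommand\eps{\varepsilon}
\newcommand\diam{\operatorname{diam}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{A subexponential Cramér theorem for stationary sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

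\begin{abstract}
We study the empirical mean of a centered, real-valued stationary sequence such that
$\E[\e^{c|X_0|^\alpha}]<+\infty$ for some $c>0$ and $\alpha\in(0,1)$. Independence is replaced by a
Hölder-type decoupling inequality between distant blocks. The distance~$\ell_k$ needed to decouple
$k$ single variables may grow with~$k$, as long as $\sum_k k^{-1/\alpha}\ell_k<+\infty$. Under these
assumptions, we obtain the optimal large deviations upper bound at speed~$n^\alpha$ from the free
energies of finite blocks, and we give a necessary and sufficient condition for the full large
deviations principle. The summability condition is optimal: for any non-decreasing sequence of
distances that violates it, there is a process for which the upper bound fails. Our result contains
Ferré's theorem on independent symmetric variables. We also show that the weaker hypotheses suggested
in his paper are not sufficient.
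\end{abstract}

\section{Introduction}

The law of large numbers and the central limit theorem survive a fair amount of dependence between
the terms of an empirical mean. So does Cramér's theorem, which describes the exponentially rare
fluctuations of that mean~\cite{DZ}. For bounded variables, a \emph{large deviations principle} (LDP)
at speed~$n$ holds for instance under hypermixing~\cite{CK} or $\psi$-mixing~\cite{Bryc}. The rate
function is then no longer determined by the law of one variable, but by the laws of long blocks.

When the tails are of order $\e^{-t^\alpha}$ with $\alpha<1$, the relevant speed is~$n^\alpha$. For
independent variables, a fluctuation is then produced by a single large term. This was found by
Nagaev~\cite{Nagaev}, and has since been developed under various conditions on the
tail~\cite{Borovkov,Lehtomaa,BKLP}, for weighted sums~\cite{GRR} and for random vectors~\cite{GPT}.
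Ferré~\cite{F22} replaced tail conditions by conditions on the scaled free energy
$\lambda(\eta)=\log\E[\exp(\eta\,\mathrm{sign}(X)|X|^\alpha)]$. He considers independent symmetric
variables such that~$\lambda$ is steep with domain $(-\xi,\xi)$ and such that, near~$\xi$,
$\lambda''$ is non-decreasing while $\lambda''/(\lambda')^2$ is bounded and non-increasing. His theorem
is an LDP at speed~$n^\alpha$ with rate function $\xi|x|^\alpha$. His stated reason for working with
free energies was to reach correlated systems.

Less is known at this speed for dependent variables. The Bernstein inequality of Merlevède, Peligrad
and Rio~\cite{MPR} does not identify constants, and the precise asymptotics of Jirak~\cite{Jirak}
concern moderate deviations. Precise large deviations are available for regularly varying
sequences~\cite{MW}, where large values may come in clusters, and for $m$-dependent sequences with
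lognormal-type tails, under conditions that lead to the same asymptotics as in the independent
case~\cite{MR}. The closest results at speed~$n^\alpha$ are the LDPs for powers of Ornstein--Uhlenbeck
type diffusions~\cite{BBLZ,F24}. They rely on a decomposition into independent excursions and on
Freidlin--Wentzell estimates. Predictions for powers of stationary Gaussian processes were obtained by
a formal saddle point method in~\cite{Meerson}.

In this paper, we extend Ferré's theorem to centered stationary sequences with a subexponential moment
that satisfy a decoupling inequality. This class allows arbitrary dependence at short range, as well as
some long memory. We show that the domains of the free energies of blocks of length~$m$ converge as
$m\to+\infty$, and that their limit gives the optimal upper bound. We then characterize the sequences
of this class for which the full LDP holds. The amount of dependence is measured by the convergence of
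a series, and we prove that this criterion cannot be improved. The proof uses neither regeneration nor
tilting of the process. We show that a fluctuation is carried by one cluster of bounded length, and we
deduce the lower bound from upper estimates alone, by changing the summation window around this
cluster.

Section~\ref{sec:main} states the assumptions and results, and Section~\ref{sec:examples} gives
applications. The main theorem is proved in Section~\ref{sec:proof} and the optimality of its
dependence assumption in Section~\ref{sec:sharp}. Section~\ref{sec:discussion} discusses what remains
open.

\section{Large deviations of stationary sequences at subexponential scale}
\label{sec:main}

We fix $\alpha\in(0,1)$ and a sequence $(X_i)_{i\in\Z}$ of real random variables. A \emph{window} is a
non-empty finite interval of~$\Z$. For a finite set $W\subset\Z$ we write
\[
\Sigma(W)=\sum_{i\in W}X_i,\qquad \Sigma_n=\Sigma(\{1,\dots,n\}),\qquad S_n=\frac{\Sigma_n}{n}.
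\]

\begin{assumption}
\label{as:basics}
The sequence $(X_i)_{i\in\Z}$ is strictly stationary, $\E[\e^{c|X_0|^\alpha}]<+\infty$ for some $c>0$,
and $\E[X_0]=0$.
\end{assumption}

We measure dependence by the distance at which several windows satisfy a Hölder-type inequality with
exponent close to one.

\begin{definition}
\label{def:dist}
For integers $k,m\geq1$ and a real $q>1$, the decoupling distance $\ell_k(m,q)$ is the smallest integer
$\ell\geq1$ with the following property, and is $+\infty$ if there is none. Whenever $j\leq k$ and
$W_1,\dots,W_j$ are windows of at most~$m$ points at pairwise distances at least~$\ell$, it holds
\begin{equation}
\label{eq:decoupling}
\proba(E_1\cap\dots\cap E_j)\leq\prod_{i=1}^j\big(q\,\proba(E_i)^{1/q}\big)
\end{equation}
for all events of the form $E_i=\{\sigma_i\Sigma(W_i)>t_i\}$ with $\sigma_i\in\{-1,1\}$ and $t_i\in\R$.
\end{definition}

\begin{assumption}[Summable decoupling]
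\label{as:decoupling}
All the distances $\ell_k(m,q)$ are finite, and
\begin{equation}
\label{eq:test}
\forall\,q>1,\quad \sum_{k\geq1}\frac{\ell_k(1,q)}{k^{1/\alpha}}<+\infty.
\end{equation}
\end{assumption}

The distances are non-decreasing in~$k$. They are equal to one for independent variables, so
that~\eqref{eq:test} holds because $\alpha<1$.

As in~\cite{F22} we set $\phi_\alpha(x)=\mathrm{sign}(x)|x|^\alpha$, but we apply this scaling to
blocks. The free energy of a block of length~$m$ and the endpoints of its domain are given by
\[
\lambda_m(\eta)=\log\E\left[\e^{\eta\phi_\alpha(\Sigma_m)}\right],\qquad
\xi_m^\pm=\sup\{\eta\geq0,\ \lambda_m(\pm\eta)<+\infty\}\in(0,+\infty].
\]
Chebyshev's inequality and the Cauchy--Hadamard formula show that
\[
\xi_m^\pm=\liminf_{t\to+\infty}\frac{-\log\proba(\pm\Sigma_m>t)}{t^\alpha}
=\liminf_{k\to+\infty}\left(\frac{k!}{\E\big[(\pm\Sigma_m)_+^{\alpha k}\big]}\right)^{1/k}.
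\]
We denote the corresponding upper limits by
\[
\bar\xi_m^\pm=\limsup_{t\to+\infty}\frac{-\log\proba(\pm\Sigma_m>t)}{t^\alpha},\qquad
\hat\xi_m^\pm=\limsup_{k\to+\infty}\left(\frac{k!}{\E\big[(\pm\Sigma_m)_+^{\alpha k}\big]}\right)^{1/k}.
\]
Our main result is the following. The definition of an LDP is given in Appendix~\ref{sec:appendix}.

\begin{theorem}
\label{th:main}
Suppose that Assumptions~\ref{as:basics} and~\ref{as:decoupling} are satisfied.
\begin{enumerate}[(i)]
\item The limits $\xi^\pm=\lim_{m\to+\infty}\xi_m^\pm$ exist in $(0,+\infty]$, and
\begin{equation}
\label{eq:limsup}
\forall\,x>0,\quad\limsup_{n\to+\infty}\frac1{n^\alpha}\log\proba(\pm S_n>x)=-\xi^\pm x^\alpha.
\end{equation}
\item The following statements are equivalent:
\begin{enumerate}[(a)]
\item $S_n$ satisfies an LDP at speed~$n^\alpha$ with some rate function;
\item $S_n$ satisfies an LDP at speed~$n^\alpha$ with the rate function
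\[
I(x)=\xi^+x^\alpha\ \text{ for }x>0,\qquad I(0)=0,\qquad I(x)=\xi^-|x|^\alpha\ \text{ for }x<0;
\]
\item for both signs, $\bar\xi_m^\pm\to\xi^\pm$ as $m\to+\infty$;
\item for both signs, $\hat\xi_m^\pm\to\xi^\pm$ as $m\to+\infty$.
\end{enumerate}
In (c) and (d), convergence along a subsequence is enough.
\item Assume that these statements hold and that $\xi^+<+\infty$. For all $x,\eps>0$ there is an
integer~$D$ such that, conditionally on $\{S_n>x\}$, the following event has probability tending to one:
there is a window $W\subset\{1,\dots,n\}$ of~$D$ points such that $|\Sigma(V)|\leq\eps n$ for every
window $V\subset\{1,\dots,n\}\setminus W$.
\end{enumerate}
\end{theorem}

The second theorem says that~\eqref{eq:test} is the exact condition on the growth of the decoupling
distances.

\begin{theorem}
\label{th:sharp}
Let $(L_k)_{k\geq1}$ be any non-decreasing sequence of positive integers with
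$\sum_k k^{-1/\alpha}L_k=+\infty$. There is a symmetric ergodic sequence satisfying
Assumption~\ref{as:basics}, and there are finite constants $C(m,q)$, such that
\[
\ell_k(m,q)\leq C(m,q)L_k\quad\text{and}\quad\xi_m^\pm=\bar\xi_m^\pm=1
\]
for all $k,m\geq1$ and $q>1$, whereas
\[
\forall\,x>0,\quad\lim_{n\to+\infty}\frac1{n^\alpha}\log\proba(S_n>x)=0.
\]
\end{theorem}

We now come back to conditions on the derivatives of the free energy. Let
$\mathcal V_m=\lambda_m''/(\lambda_m')^2$. We say that~$\lambda_m$ is \emph{regular} at the endpoint
$\pm\xi_m^\pm$ if this endpoint is finite and if, as~$\eta$ approaches it from inside the domain,
$|\lambda_m'(\eta)|\to+\infty$ and $\mathcal V_m(\eta)$ has a finite limit.

\begin{corollary}
\label{cor:main}
Suppose that Assumptions~\ref{as:basics} and~\ref{as:decoupling} are satisfied.
\begin{enumerate}[(i)]
\item If, for each sign with $\xi^\pm<+\infty$, the function~$\lambda_m$ is regular at $\pm\xi_m^\pm$
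for infinitely many~$m$, then the LDP of Theorem~\ref{th:main} holds.
\item If the~$X_i$ are independent, then $\xi^\pm=\xi_1^\pm$, and the LDP holds if and only if
$\bar\xi_1^\pm=\xi_1^\pm$ for both signs. This is the case when~$\lambda_1$ is regular at each finite
endpoint.
\end{enumerate}
\end{corollary}

A non-negative non-increasing function has a finite limit, so Corollary~\ref{cor:main}(ii)
contains~\cite[Theorem~1]{F22}. It is suggested in~\cite[Remark~1]{F22} that the monotonicity
assumptions are only a convenience, and that boundedness of~$\mathcal V_1$ might even be relaxed to
$\mathcal V_1(\eta_n)=\mathrm o(n^\alpha)$, where $\lambda_1'(\eta_n)=(nx)^\alpha$. Neither condition is
sufficient.

\begin{prop}
\label{prop:counter}
There are independent symmetric variables satisfying Assumption~\ref{as:basics} such that~$\lambda_1$
has domain $(-1,1)$ and is steep, $\mathcal V_1$ is bounded near~$\pm1$, and~$S_n$ satisfies no LDP at
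speed~$n^\alpha$.
\end{prop}

\begin{remark}
\begin{itemize}
\item Inequality~\eqref{eq:decoupling} is modelled on the first hypermixing condition of Chiyonobu and
Kusuoka~\cite{CK}. Here it is required only for half-line events and for windows of bounded length,
and the distance may depend on the number of windows. No reverse inequality is assumed.
\item Exponential $\phi$-mixing cannot replace Assumption~\ref{as:decoupling}. Consider the Markov chain
that, at each step, keeps its value with probability~$1/2$ and is otherwise resampled from its
stationary law. Then $\proba(\Sigma_m>t)\geq2^{-m}\proba(X_0>t/m)$, so $\xi_m^+\to0$ as soon as
$\xi_1^+<+\infty$.
\item The cluster in (iii) may be tied to an end of the sample, as happens for the telescoping sequence
$X_i=Z_i-Z_{i+1}$ with independent~$Z_i$. The constants~$\xi^\pm$ account for such boundary effects.
\item For independent variables, the sufficiency of $\bar\xi_1^\pm=\xi_1^\pm$ is known, see for
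instance~\cite{GRR,Lehtomaa,BKLP}. The passage from moments or free energies to tails is a Tauberian
argument of a classical type~\cite{Kasahara,BF}, for which short proofs are included in
Appendix~\ref{sec:appendix}. The main novelty lies in the dependent case.
\end{itemize}
\end{remark}

\section{Applications}
\label{sec:examples}

We first check Assumption~\ref{as:decoupling} for local functions of some standard processes.

\begin{prop}[Examples of summable decoupling]
\label{prop:classes}
Let $(Z_i)_{i\in\Z}$ be a stationary sequence in a Polish space and $X_i=f(Z_i,\dots,Z_{i+d})$, with~$f$
measurable. Assumption~\ref{as:decoupling} holds in each of the following cases.
\begin{enumerate}[(a)]
\item The sequence~$Z$ is $\psi$-mixing, at any rate. This includes finite range dependence.
\item The sequence~$Z$ is a hypercontractive Markov chain: if~$\Pi$ is its transition operator, then for
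all $1<a<b<+\infty$ there is~$\ell$ such that~$\Pi^\ell$ is a contraction from~$L^a$ to~$L^b$ of the
stationary law.
\item The sequence~$Z$ is real, centered and Gaussian with positive variance, and
$|\E[Z_0Z_u]|\leq Cu^{-\gamma}$ for $u\geq1$, with $\gamma>\alpha$.
\end{enumerate}
\end{prop}

By Gross's theorem~\cite{Gross}, case (b) covers the paths on $[i-1,i]$ of a stationary reversible
diffusion satisfying a logarithmic Sobolev inequality, and hence time integrals of observables of such a
diffusion. Case (c) allows non-summable correlations.

\begin{proof}
Each event~$E_i$ depends on the variables~$Z$ in a window of at most $m+d$ points. This enlargement
reduces distances by at most~$d$, so we may work with the enlarged windows, ordered from left to right
and at distances at least~$\ell$.

In case (a), an induction gives $\proba(\bigcap_iE_i)\leq(1+\psi(\ell))^j\prod_i\proba(E_i)$, where
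$\psi(\ell)\to0$. Hence $\ell_k(m,q)$ is bounded in~$k$.

In case (b) we use the classical argument of~\cite{GRS}. Choose $1<a<b<+\infty$ with $1/a-1/b=1/q$. For
an event~$E$ depending on $Z_0,\dots,Z_s$, set $T_Eg(z)=\E[\ind_Eg(Z_s)\,|\,Z_0=z]$. The inequalities of
Jensen and Hölder give $\|T_Eg\|_a\leq\proba(E)^{1/q}\|g\|_b$. By the Markov property,
$\proba(\bigcap_iE_i)$ is the mean of $T_{E_1}\Pi^{n_1}T_{E_2}\cdots\Pi^{n_{j-1}}T_{E_j}1$, where the
events are shifted to the origin and all $n_i\geq\ell$. This is at most $\prod_i\proba(E_i)^{1/q}$
for~$\ell$ large, independently of~$k$.

In case (c) we may assume $\gamma<1$. We use~\cite[Theorem~1(i)]{CDP}: if centered jointly Gaussian
vectors $G_1,\dots,G_j$ have a covariance matrix $T=(T_{ii'})$ with
$T\leq q\,\mathrm{diag}(T_{11},\dots,T_{jj})$, then $\E[\prod_ig_i(G_i)]\leq\prod_i\|g_i(G_i)\|_q$ for
non-negative measurable~$g_i$. Since the covariance tends to zero, the covariance matrix of $m+d$
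consecutive variables is invertible~\cite[Proposition~5.1.1]{BD}. Let $e_m>0$ be its smallest
eigenvalue, so that $T_{ii}\geq e_m\mathrm{Id}$. The norm of the off-diagonal part of~$T$ is at most its
largest absolute row sum, hence at most
\[
2C(m+d)\sum_{i=1}^k(i\ell)^{-\gamma}\leq\frac{2C(m+d)}{1-\gamma}\,k^{1-\gamma}\ell^{-\gamma}.
\]
Inequality~\eqref{eq:decoupling} holds when this is at most $(q-1)e_m$. Thus
$\ell_k(m,q)=\mathrm O(k^{1/\gamma-1})$, and~\eqref{eq:test} follows from $\gamma>\alpha$.
\end{proof}

The examples of~\cite{F22} are powers of independent exponential and Gaussian variables. They are
instances of the following statement.

\begin{prop}[Homogeneous observables]
\label{prop:homog}
Let $p>\rho>0$, $\alpha=\rho/p$, and let~$Z$ be a real sequence as in Proposition~\ref{prop:classes}.
Assume that, for each~$N$, the vector $(Z_1,\dots,Z_N)/s$ satisfies an LDP as $s\to+\infty$ at
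speed~$s^\rho$, with a good rate function~$J_N$ that is positively homogeneous of degree~$\rho$ and
vanishes only at the origin. Let~$f$ be continuous and positively homogeneous of degree~$p$, and
$X_i=f(Z_i,\dots,Z_{i+d})-\E[f(Z_0,\dots,Z_d)]$. Then the LDP of Theorem~\ref{th:main} holds with
\[
\xi^\pm=\lim_{m\to+\infty}\inf\big\{J_{m+d}(z),\ \pm Q_m(z)\geq1\big\},\quad\text{where}\quad
Q_m(z)=\sum_{i=1}^mf(z_i,\dots,z_{i+d}).
\]
\end{prop}

For a Gaussian sequence, $\rho=2$ and the condition on the covariance reads $\gamma>2/p$. The
variational problem is then a discrete analogue of the one in~\cite{Meerson}. In the next example the
constants are explicit and differ from those of a single variable.

\begin{prop}[Lagged products of exponential variables]
\label{prop:lag}
Let the~$Z_i$ be independent with density $\e^{-|z|}/2$, let $d\geq1$, and set
$X_i=Z_i(Z_{i+1}+\dots+Z_{i+d})$. Then~$X_0$ is symmetric with $\xi_1^\pm=2$ for $\alpha=1/2$,
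while~$S_n$ satisfies the LDP at speed~$n^{1/2}$ with
\[
\xi^+=\sqrt{2+2/d},\qquad\xi^-=2.
\]
\end{prop}

\begin{proof}[Proof of Propositions~\ref{prop:homog} and~\ref{prop:lag}]
Put $s=t^{1/p}$. The event $\{\pm\Sigma_m>t\}$ is that~$\pm Q_m$, evaluated at
$(Z_1,\dots,Z_{m+d})/s$, exceeds $1+\mathrm O(1/t)$. By homogeneity, the infimum of~$J_{m+d}$ on
$\{\pm Q_m\geq y\}$ is~$y^\alpha$ times its infimum on $\{\pm Q_m\geq1\}$. The finite-dimensional LDP
thus shows that $\xi_m^\pm$ and $\bar\xi_m^\pm$ both equal the latter infimum. It is positive because
$J_{m+d}$ is good and vanishes only at the origin. The case $m=1$, applied first without centering,
gives Assumption~\ref{as:basics}. Condition (c) of Theorem~\ref{th:main} holds, which proves
Proposition~\ref{prop:homog}.

For Proposition~\ref{prop:lag} we have $p=2$, $\rho=1$ and $J_N(z)=\|z\|_1$, so that
$\xi_m^\pm=(\max_{\|z\|_1=1}\pm Q_m(z))^{-1/2}$. Here~$Q_m$ is the sum of~$z_iz_j$ over the edges of a
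graph, whose clique number is~$2$ for $m=1$ and $d+1$ for $m\geq d$. By the Motzkin--Straus
theorem~\cite{MS}, the maximum of such a form on the simplex is $(1-1/\omega)/2$, where~$\omega$ is the
clique number. Since $Q_m(z)\leq Q_m(|z|)$, this gives~$\xi_1^+$ and~$\xi^+$. Finally,
$-Q_m(z)\leq\|z_+\|_1\|z_-\|_1\leq1/4$ when $\|z\|_1=1$, with equality at $z=(1/2,-1/2,0,\dots,0)$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

The assumptions are unchanged when~$X_i$ is replaced by~$-X_i$. We therefore study the upper tail and
omit the superscript~$+$. Until we know that~$\xi_m$ converges, we write $\xi=\liminf_m\xi_m$. By
Assumption~\ref{as:basics} there are $c_0>0$ and $M_0\geq1$ such that
\begin{equation}
\label{eq:tail}
\forall\,u\geq M_0,\quad\proba(|X_0|>u)\leq\e^{-4c_0u^\alpha}.
\end{equation}
Given $A\geq1$, $t\geq1$ and $\delta>0$, we set
\[
\Lambda_t=\Z\cap[-At,At],\qquad B_\delta=\{i\in\Lambda_t,\ |X_i|>\delta t\}.
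\]
Note that $|\Lambda_t|\leq3At$. The diameter of the empty set is zero. The words ``for large~$t$'' refer
to a threshold that may depend on the fixed parameters, but not on the lengths $n,n'$ of the sums.

The proof rests on two upper estimates. The first one reduces all sums to a bounded number of large
terms.

\begin{lemma}
\label{lem:small}
Let $A\geq1$ and $R,\eps>0$. There is $\delta_0\in(0,1]$ such that, for each $\delta\in(0,\delta_0]$,
there is an integer~$K$ with the following property. For large~$t$, there is an event~$G_t$ with
$\proba(G_t^c)\leq\e^{-Rt^\alpha}$ on which $|B_\delta|\leq K$ and
\begin{equation}
\label{eq:small}
|\Sigma(V\setminus B_\delta)|\leq\eps t
\end{equation}
for every $V\subset\Lambda_t$ that is a window or has at most~$\sqrt t$ points.
\end{lemma}

The second one gives the upper bound, and shows that two distant large terms cost strictly more than a
single cluster.

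\begin{lemma}
\label{lem:cluster}
It holds $\xi>0$. Moreover, let $A\geq1$.
\begin{enumerate}[(a)]
\item If $0<\zeta<\xi$, there is~$D$ such that, for large~$t$ and all $n\in[D,At]$, we have
$\proba(\Sigma_n>t)\leq\e^{-\zeta t^\alpha}$.
\item If $\xi<+\infty$ and $\delta>0$, there are an integer~$D$ and $\kappa>0$ such that, for large~$t$
and all $n\in[D,At]$,
\[
\proba\big(\Sigma_n>t,\ \diam B_\delta\geq D\big)\leq\e^{-(\xi+\kappa)t^\alpha}.
\]
\end{enumerate}
\end{lemma}

Both lemmas are proved in Section~\ref{sec:upper}, which does not use Section~\ref{sec:lower}.

\subsection{Proof of the lower bound}
\label{sec:lower}

There is nothing to prove if $\xi=+\infty$, so we assume $\xi<+\infty$ in this subsection.

\subsubsection*{Changing the summation window}

\begin{lemma}
\label{lem:transfer}
Let $A\geq1$ and $\eps\in(0,1)$. There are~$D$ and $\kappa\in(0,\eps]$ such that, for large~$t$ and all
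$n,n'\in[D,At]$,
\begin{equation}
\label{eq:transfer}
\proba(\Sigma_n>t)\leq2At\,\proba\big(\Sigma_{n'}>(1-\eps)t\big)+\e^{-(\xi+\kappa)t^\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:small} with $R=\xi+1$ and~$\eps/2$ in place of~$\eps$, take $\delta=\delta_0$, and
apply Lemma~\ref{lem:cluster}(b) with this~$\delta$. After decreasing~$\kappa$, the two exceptional
probabilities add up to at most $\e^{-(\xi+\kappa)t^\alpha}$. It remains to consider the event
\[
G_t\cap\{\Sigma_n>t\}\cap\{\diam B_\delta<D\}.
\]
Let $V=\{1,\dots,n\}$. On this event there is a window $V'\subset\Lambda_t$ of~$n'$ points with
$V'\cap B_\delta=V\cap B_\delta$. Indeed, if $n'\leq n$, the set $V\cap B_\delta$ has diameter less
than~$n'$, so some window $V'\subset V$ of~$n'$ points contains it. If $n'>n$, we use that~$B_\delta$
has diameter less than~$n$, so it cannot have points on both sides of~$V$. We then extend~$V$ on a side
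where there is none, taking $V'=\{1,\dots,n'\}$ or $V'=\{n-n'+1,\dots,n\}$.

By~\eqref{eq:small},
\[
\Sigma(V')=\Sigma(V)+\Sigma(V'\setminus B_\delta)-\Sigma(V\setminus B_\delta)>(1-\eps)t.
\]
The window~$V'$ belongs to a deterministic list of at most $2At$ windows. A union bound and stationarity
give~\eqref{eq:transfer}.
\end{proof}

\subsubsection*{From finite blocks to the empirical mean and back}

Fix $x>0$ and $\eps\in(0,1)$, set $A=1+1/x$, and take $D,\kappa$ from Lemma~\ref{lem:transfer}. For
large~$t$ and $n,n'\in[D,At]$, inequality~\eqref{eq:transfer} yields the implication
\begin{equation}
\label{eq:implication}
\proba(\Sigma_n>t)\geq\e^{-(\xi+\kappa/2)t^\alpha}\quad\Longrightarrow\quad
\proba\big(\Sigma_{n'}>(1-\eps)t\big)\geq\e^{-(\xi+\eps)t^\alpha}.
\end{equation}
We write $\xi(\eps)=(\xi+\eps)(1-\eps)^{-\alpha}$, which tends to~$\xi$ as $\eps\to0$, and we
use~\eqref{eq:implication} in three ways.

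First, choose $m\geq D$ with $\xi_m<\xi+\kappa/2$. The premise of~\eqref{eq:implication} holds with
$n=m$ along a sequence $t\to+\infty$. Keeping~$n'$ fixed, we obtain $\xi_{n'}\leq\xi(\eps)$ for every
$n'\geq D$. Taking instead $n'=\lfloor(1-\eps)t/x\rfloor$, we obtain
$\proba(S_{n'}>x)\geq\e^{-(\xi+\eps)t^\alpha}$ with $t\sim n'x/(1-\eps)$. Letting $\eps\to0$ gives
\begin{equation}
\label{eq:low1}
\lim_{m\to+\infty}\xi_m=\xi\qquad\text{and}\qquad
\limsup_{n\to+\infty}\frac1{n^\alpha}\log\proba(S_n>x)\geq-\xi x^\alpha.
\end{equation}

Second, suppose that $\liminf_m\bar\xi_m=\xi$, and choose $m\geq D$ with $\bar\xi_m<\xi+\kappa/2$. The
premise now holds with $n=m$ for all large~$t$. We may therefore take $t=n'x/(1-\eps)$ for every
large~$n'$, which proves
\begin{equation}
\label{eq:low2}
\liminf_{m\to+\infty}\bar\xi_m=\xi\quad\Longrightarrow\quad\forall\,x>0,\quad
\liminf_{n\to+\infty}\frac1{n^\alpha}\log\proba(S_n>x)\geq-\xi x^\alpha.
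\end{equation}

Third, take $x=1$ and suppose that $\liminf_nn^{-\alpha}\log\proba(S_n>1)\geq-\xi$. The premise holds
with $n=\lceil t\rceil$ for all large~$t$, because $\proba(\Sigma_n>t)\geq\proba(S_n>1)$. Keeping~$n'$
fixed gives $\bar\xi_{n'}\leq\xi(\eps)$ for every $n'\geq D$. Since $\bar\xi_m\geq\xi_m$, we conclude that
\begin{equation}
\label{eq:low3}
\liminf_{n\to+\infty}\frac1{n^\alpha}\log\proba(S_n>1)\geq-\xi\quad\Longrightarrow\quad
\lim_{m\to+\infty}\bar\xi_m=\xi.
\end{equation}

\subsection{Upper bound}
\label{sec:upper}

\subsubsection*{Counting exceedances}

Set $h_q(k)=k\,\ell_k(1,q)$, which is non-decreasing in~$k$. Condition~\eqref{eq:test} is used only
through the two properties
\begin{equation}
\label{eq:h}
h_q(k)=\mathrm o(k^{1/\alpha}),\qquad
\forall\,b>0,\quad\int_0^1h_q\big(\lceil bv^{-\alpha}\rceil\big)\,dv<+\infty.
\end{equation}
The first holds because the terms of~\eqref{eq:test} with index in $[k,2k)$ add up to at least
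$h_q(k)(2k)^{-1/\alpha}$. The second holds because the set where $\lceil bv^{-\alpha}\rceil=k$ has length
$\mathrm O(k^{-1-1/\alpha})$.

We now adapt the factorial moment proof of Chernoff's bound~\cite{SSS} by counting only well-separated
tuples. Let~$V$ be a window, $\sigma\in\{-1,1\}$, $u\in\R$, and
\[
N_V^\sigma(u)=|\{i\in V,\ \sigma X_i>u\}|,\qquad p=\proba(\sigma X_0>u).
\]
We claim that, for all $k\geq1$ and $a,q>1$,
\begin{equation}
\label{eq:count}
\proba\Big(N_V^\sigma(u)>2h_q(k)+aq|V|p^{1/q}\Big)\leq a^{-k}.
\end{equation}
This is clear if $p=0$. Otherwise, let~$T$ be the number of ordered $k$-tuples of points of
$\{i\in V,\ \sigma X_i>u\}$ at pairwise distances at least $\ell_k(1,q)$. When the points are chosen one
after the other, each of them excludes fewer than $2\ell_k(1,q)$ sites. Hence
$T\geq(N_V^\sigma(u)-2h_q(k))_+^k$. On the other hand $\E[T]\leq(q|V|p^{1/q})^k$
by~\eqref{eq:decoupling}, and Markov's inequality gives~\eqref{eq:count}.

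\subsubsection*{Proof of Lemma~\ref{lem:small}}

Let $b=2R/c_0$. For each integer $u\in[M_0,t]$ and both signs, apply~\eqref{eq:count} with
\[
V=\Lambda_t,\qquad q=2,\qquad a=\e^{c_0u^\alpha},\qquad k=\lceil b(t/u)^\alpha\rceil.
\]
In view of~\eqref{eq:tail}, outside an event of probability at most $2t\,\e^{-2Rt^\alpha}$ we have, for
all these~$u$,
\begin{equation}
\label{eq:levels}
N(u):=|\{i\in\Lambda_t,\ |X_i|>u\}|\leq4h_2\big(\lceil b(t/u)^\alpha\rceil\big)+12At\,\e^{-c_0u^\alpha}.
\end{equation}
For $\delta\in(0,1]$, the choice $u=\lfloor\delta t\rfloor$ shows that $|B_\delta|\leq K$ for large~$t$,
with $K=4h_2(\lceil b(2/\delta)^\alpha\rceil)+1$. Next let $M\geq M_0$ be an integer.
Summing~\eqref{eq:levels} over the integers $u\in[M,\delta t]$ and using the monotonicity of~$h_2$, we get
\[
\sum_{i\in\Lambda_t\setminus B_\delta}(|X_i|-M)_+\leq\sum_{M\leq u\leq\delta t}N(u)
\leq4t\int_0^\delta h_2\big(\lceil bv^{-\alpha}\rceil\big)\,dv+12At\sum_{u\geq M}\e^{-c_0u^\alpha}.
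\]
By~\eqref{eq:h} we can choose~$\delta_0$ small and~$M$ large so that, for all $\delta\leq\delta_0$,
\begin{equation}
\label{eq:middle}
\sum_{i\in\Lambda_t\setminus B_\delta}(|X_i|-M)_+\leq\frac{\eps t}3.
\end{equation}
Let $\tau(y)=\max(-M,\min(y,M))$ and $\eps'=\eps/(27A)$. As $\E[X_0]=0$, we may also take~$M$ so large
that $|\E[\tau(X_0)]|\leq\eps'$.

It remains to control the bounded variables $\tau(X_i)$. Choose an integer~$J$ with $w=2M/J\leq\eps'$,
and set
\[
u_j=-M+(j-1)w,\qquad g(y)=-M+w\sum_{j=1}^J\ind_{\{y>u_j\}},
\]
so that $\tau\leq g\leq\tau+\eps'$. Take $q>1$ so close to one that $q^2p^{1/q}\leq p+\eps'/(2M)$ for all
$p\in[0,1]$. We apply~\eqref{eq:count} with $a=q$ and $k=\lceil2Rt^\alpha/\log q\rceil$ to all windows
$V\subset\Lambda_t$, all levels~$u_j$ and both signs. Outside an event of probability
$\mathrm O(t^2)\e^{-2Rt^\alpha}$, and because~$\tau$ is odd, we obtain for all such~$V$ and~$\sigma$
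\[
\sigma\sum_{i\in V}\tau(X_i)\leq\sum_{i\in V}g(\sigma X_i)
\leq|V|\big(\E[g(\sigma X_0)]+\eps'\big)+4Mh_q(k)\leq\frac{\eps t}3+4Mh_q(k).
\]
By~\eqref{eq:h}, $h_q(k)=\mathrm o(t)$.

Let~$G_t$ be the complement of the union of the two exceptional events, so that
$\proba(G_t^c)\leq\e^{-Rt^\alpha}$ for large~$t$. On~$G_t$, the last estimate and~\eqref{eq:middle} give
\[
|\Sigma(V\setminus B_\delta)|\leq\Big|\sum_{i\in V}\tau(X_i)\Big|+KM+\frac{\eps t}3
\leq\frac{2\eps t}3+\mathrm o(t),
\]
uniformly over the windows $V\subset\Lambda_t$. For a set~$V$ of at most~$\sqrt t$ points,
\eqref{eq:middle} gives the bound $M\sqrt t+\eps t/3$. This proves Lemma~\ref{lem:small}.

\subsubsection*{Proof of Lemma~\ref{lem:cluster}}

Apply Lemma~\ref{lem:small} with $A=R=1$ and $\eps=1/2$. For fixed~$m$ and large~$t$ we get
\[
\proba(\Sigma_m>t)\leq\e^{-t^\alpha}+m\,\proba(|X_0|>\delta_0t).
\]
Thus $\xi_m\geq\min(1,4c_0\delta_0^\alpha)$ for every~$m$, and $\xi>0$.

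Now fix $A\geq1$ and parameters $\zeta\in(0,\xi)$, $q>1$, $\eps\in(0,1/12)$ and $R>0$. Choose~$m_0$ such
that $\xi_m>\zeta$ for all $m\geq m_0$. Take~$\delta'$, $K$ and~$G_t$ from Lemma~\ref{lem:small}, with
$\delta'\leq\delta$ in case (b). We write $B=B_{\delta'}$ and $K'=K+2$. Let $V=\{1,\dots,n\}$ with
$m_0\leq n\leq At$.

\emph{Grouping the large terms.} On~$G_t$, the set $B\cup\{1,n\}$ has at most~$K'$ points. Start with the
windows $[i-m_0,i+m_0]$ centered at these points, and with $m=2m_0+1$. As long as two windows are at
distance less than $\ell_{K'}(m,q)$, replace them by the smallest window containing both, and
replace~$m$ by $2m+\ell_{K'}(m,q)$. This stops after fewer than~$K'$ steps. We obtain windows
$W_1,\dots,W_j$, with $j\leq K'$, that have at most~$m$ points and are at pairwise distances at least
$\ell_{K'}(m,q)$. Each initial window is contained in one of them. Moreover $m\leq D$, where the
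integer~$D\geq m_0$ depends on $K'$, $m_0$ and~$q$, but not on~$t$ or~$n$.

Set $V_i=W_i\cap V$. A non-empty~$V_i$ has at least~$m_0$ points. This is clear if $W_i\subset V$.
Otherwise~$W_i$ contains~$1$ or~$n$, and hence the initial window centered at that point.

The set $U=\bigcup_iV_i$ contains $V\cap B$ and has at most $K'D\leq\sqrt t$ points for large~$t$. On
$G_t\cap\{\Sigma_n>t\}$, inequality~\eqref{eq:small} therefore gives
\[
\sum_{i=1}^j\Sigma(V_i)=\Sigma_n-\Sigma(V\setminus B)+\Sigma(U\setminus B)>(1-2\eps)t.
\]
Let $w=\eps/K'$. Define~$s_i$ as the largest multiple~$s$ of~$w$ in $(0,1]$ such that $\Sigma(V_i)>st$,
with $s_i=0$ if there is none. Then $s_i\geq\min(\Sigma(V_i)/t,1)-w$, so that
\begin{equation}
\label{eq:sumsi}
\sum_{i=1}^js_i\geq1-3\eps.
\end{equation}

\emph{Proof of (a).} The data $(m,j,(W_i),(s_i))$ take at most~$t^C$ values for large~$t$, where~$C$ does
not depend on~$t$ or~$n$. Fix one such value. The corresponding event is contained in the intersection
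of the events $E_i=\{\Sigma(V_i)>s_it\}$ over the indices with $s_i>0$. For these indices,
$m_0\leq|V_i|\leq D$ and $s_i\geq w$. By the choice of~$m_0$, for large~$t$ we thus have
\begin{equation}
\label{eq:single}
\proba(E_i)\leq\e^{-\zeta s_i^\alpha t^\alpha}.
\end{equation}
The windows are far enough apart for~\eqref{eq:decoupling} to apply, and the probability of the
intersection is at most
\begin{equation}
\label{eq:product}
q^{K'}\exp\Big(-\frac\zeta q\,t^\alpha\sum_{i=1}^js_i^\alpha\Big).
\end{equation}
By~\eqref{eq:sumsi} and the subadditivity of $s\mapsto s^\alpha$, it follows that
\[
\proba(\Sigma_n>t)\leq\e^{-Rt^\alpha}+t^Cq^{K'}\exp\Big(-\frac\zeta q(1-3\eps)^\alpha t^\alpha\Big).
\]
Since $\zeta<\xi$, $q$, $\eps$ and~$R$ are arbitrary, this proves (a).

\emph{Proof of (b).} By~\eqref{eq:tail} there is $\theta\in(0,1/4]$ such that
$\proba(|X_0|>\delta t)\leq\e^{-\xi\theta^\alpha t^\alpha}$ for large~$t$. This number does not depend
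on $\zeta$, $q$, $\eps$ or~$R$.

If $\diam B_\delta\geq D$, then $B_\delta\subset B$ meets two different windows, which we label~$W_1$
and~$W_2$. For $i=1,2$ we add to the data a point $y_i\in B_\delta\cap W_i$ and the sign~$\sigma_i$
of~$X_{y_i}$. The number of possible values remains polynomial in~$t$. For each $i\in\{1,2\}$ with
$s_i<\theta$, we replace~$s_i$ by~$\theta$ and take $E_i=\{\sigma_iX_{y_i}>\delta t\}$. This event
concerns a one-point window inside~$W_i$. Hence \eqref{eq:sumsi}, \eqref{eq:single}
and~\eqref{eq:product} still hold, and now $s_1,s_2\geq\theta$. Subadditivity and concavity give
\[
\sum_{i=1}^js_i^\alpha\geq s_1^\alpha+\Big(\sum_{i=2}^js_i\Big)^\alpha
\geq\theta^\alpha+(1-3\eps-\theta)^\alpha.
\]
As $\theta^\alpha+(1-\theta)^\alpha>1$, we can choose $\zeta$, $q$ and~$\eps$ such that
\[
\frac\zeta q\big(\theta^\alpha+(1-3\eps-\theta)^\alpha\big)>\xi.
\]
With $R=\xi+1$, summing~\eqref{eq:product} over the data proves (b).

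\subsection{Characterization of the large deviations principle}

\subsubsection*{End of the proof of Theorem~\ref{th:main}}

Lemma~\ref{lem:cluster}(a), with $t=nx$ and $A=1+1/x$, gives the upper bound in~\eqref{eq:limsup}.
Together with~\eqref{eq:low1} this proves (i). When $\xi=+\infty$, the convergence of~$\xi_m$ is
automatic and the upper bound is enough.

For (ii), consider the statement
\begin{equation}
\label{eq:limit}
\forall\,x>0,\quad\lim_{n\to+\infty}\frac1{n^\alpha}\log\proba(S_n>x)=-\xi x^\alpha.
\end{equation}
By~\eqref{eq:limsup}, \eqref{eq:low2} and~\eqref{eq:low3}, it is equivalent to $\bar\xi_m\to\xi$, and
also to $\liminf_m\bar\xi_m=\xi$. Lemma~\ref{lem:moments} in the appendix, applied to
$Y=\phi_\alpha(\Sigma_m)$, shows that $\xi_m\leq\hat\xi_m\leq\bar\xi_m$. For $\xi<+\infty$, it also shows
that $\bar\xi_m\to\xi$ along any subsequence on which $\hat\xi_m\to\xi$. When $\xi=+\infty$, all these
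statements hold trivially. Thus (c), (d) and their versions along subsequences are all equivalent to the
validity of~\eqref{eq:limit} for both tails.

Assume~\eqref{eq:limit} for both tails. The upper bound for closed sets follows by enclosing a closed
set that avoids the origin in two half-lines. If $0<\delta<x$ and $\xi<+\infty$, then
$\proba(S_n>x+\delta)$ is negligible compared with $\proba(S_n>x-\delta)$, because $\xi>0$. This gives
the local lower bound at~$x$, and negative~$x$ is treated in the same way. The lower bound at the origin
holds because $S_n\to0$ in probability. Hence (b) holds, and (b) implies (a).

Finally, assume (a) with a rate function~$J$. For $0<x<x'$ we have
\[
\liminf_{n\to+\infty}\frac1{n^\alpha}\log\proba(S_n>x)\geq-\inf_{(x,+\infty)}J
\geq-\inf_{[x',+\infty)}J\geq\limsup_{n\to+\infty}\frac1{n^\alpha}\log\proba(S_n>x')=-\xi(x')^\alpha.
\]
Letting $x'\to x$ gives~\eqref{eq:limit}, and likewise for the lower tail. This proves (ii).

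For (iii), take $t=nx$ and $A=1+1/x$. Apply Lemma~\ref{lem:small} with $R=\xi+1$ and~$\eps/x$ in place
of~$\eps$, and then Lemma~\ref{lem:cluster}(b) with $\delta=\delta_0$. By~\eqref{eq:limit}, the event
$G_t\cap\{\diam B_\delta<D\}$ has conditional probability tending to one given $\{S_n>x\}$. On this event
we choose a window $W\subset\{1,\dots,n\}$ of~$D$ points containing $B_\delta\cap\{1,\dots,n\}$, and we
conclude by~\eqref{eq:small}. \qed

\subsubsection*{Proof of Corollary~\ref{cor:main}}

If~$\lambda_m$ is regular at~$\xi_m$, then $\bar\xi_m=\xi_m$ by Lemma~\ref{lem:second} in the appendix.
This proves (i), and reduces the last claim of (ii) to the preceding one.

Assume that the~$X_i$ are independent. The inequality $(\Sigma_m)_+^\alpha\leq\sum_i(X_i)_+^\alpha$ gives
$\xi_m\geq\xi_1$. For fixed~$m$ and a large constant~$C$, we have
$\proba(\Sigma_m>t)\geq\frac12\proba(X_1>t+C)$. Hence $\xi_m=\xi_1$ and $\bar\xi_m\leq\bar\xi_1$, so
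$\bar\xi_1=\xi_1$ implies $\bar\xi_m\to\xi$.

Conversely, let $\theta\in(0,1)$. If $\Sigma_m>t$, then either some~$X_i$ exceeds~$\theta t$, or
$\sum_i(X_i)_+^\alpha\geq\theta^{\alpha-1}t^\alpha$. A union bound and the exponential Chebyshev
inequality give
\[
\forall\,m\geq1,\quad\bar\xi_m\geq\min\big(\theta^\alpha\bar\xi_1,\ \theta^{\alpha-1}\xi_1\big).
\]
If $\bar\xi_1>\xi_1$, the right hand side exceeds~$\xi_1$ for~$\theta$ close to one, so that condition
(c) fails. \qed

\subsubsection*{Proof of Proposition~\ref{prop:counter}}

Let $Y=\phi_\alpha(X_0)$ take each of the values~$2^j$ and~$-2^j$, for $j\geq0$, with probability
$c\,2^j\e^{-2^j}$, where~$c$ is a normalizing constant. The function $F(\eta)=\E[\e^{\eta Y}]$ is finite
exactly on $(-1,1)$. For $i=0,1,2$ and $\eta\uparrow1$,
\[
F^{(i)}(\eta)=c\sum_{j\geq0}2^{j(i+1)}\e^{-(1-\eta)2^j}+\mathrm O(1)\asymp(1-\eta)^{-i-1}.
\]
Therefore $\lambda_1'=F'/F\to+\infty$, and $\mathcal V_1\leq FF''/(F')^2$ is bounded near~$1$. The same
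holds near~$-1$ by symmetry. However $\log\proba(Y>2^j)\sim-2^{j+1}$, so $\bar\xi_1\geq2>1=\xi_1$, and
Corollary~\ref{cor:main}(ii) excludes an LDP. \qed

\section{Proof of Theorem~\ref{th:sharp}}
\label{sec:sharp}

We add rare bursts to an independent sequence. A burst has a large total mass, but any well-separated
family of windows sees only a small part of it.

\subsubsection*{The shape of a burst}

Let~$\mathcal K$ consist of~$1$ and of those powers of two~$k\geq2$ for which
$\lfloor\log_2L_k\rfloor>\lfloor\log_2L_{k/2}\rfloor$. Since~$L_k$ is non-decreasing, the sum of
$L_kk^{1-1/\alpha}$ over all powers of two diverges. The terms sharing one value of
$\lfloor\log_2L_k\rfloor$ add up to at most a constant times the first of them, because $\alpha<1$. Hence
\[
\sum_{k\in\mathcal K}L_kk^{1-1/\alpha}=+\infty,\qquad\text{while}\qquad
\forall\,k'\geq1,\quad\sum_{k\in\mathcal K,\ k\leq k'}L_k\leq4L_{k'}.
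\]
Define $(b_i)_{i\geq1}$ by concatenating, for $k\in\mathcal K$ in increasing order, stretches of~$kL_k$
terms equal to~$1/k$. Put $b_i=0$ for $i\leq0$. Then
\[
\beta_r:=\sum_{i=1}^rb_i^{1/\alpha}\xrightarrow[r\to+\infty]{}+\infty.
\]

Consider a set of at most~$k'$ sites at pairwise distances at least~$L_{k'}$. It has at most
$kL_k/L_{k'}+1$ points in the stretch indexed by~$k$. The stretches with $k\leq k'$ thus contribute at
most $4+2$ to the sum of the~$b_i$ over this set, and the other stretches contribute at most~$1$.
Consequently, if~$H$ is a union of at most~$k$ windows of at most~$m$ points, at pairwise distances at
least~$L_k$, then
\begin{equation}
\label{eq:sevenm}
\forall\,u\in\Z,\quad\sum_{i\in H}b_{i-u}\leq7m.
\end{equation}
For $r\geq1$, we set $v_r(i)=\beta_r^{-1/2}(rb_i)^{1/\alpha}$ if $1\leq i\leq r$, and $v_r(i)=0$
otherwise. The total mass of~$v_r$ is $r^{1/\alpha}\beta_r^{1/2}$.

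\subsubsection*{The process and its block free energies}

Let $(Z_i)_{i\in\Z}$ and $(\omega_{r,u})_{r\geq1,u\in\Z}$ be mutually independent. The~$Z_i$ have density
proportional to $\e^{-|z|^\alpha}$. The variable~$\omega_{r,u}$ takes each of the values~$\pm1$ with
probability $\e^{-r}/2$, and is zero otherwise. Set
\[
X_i=Z_i+\sum_{r\geq1}\sum_{u\in\Z}\omega_{r,u}v_r(i-u).
\]
Almost surely, the double sum has finitely many non-zero terms. The sequence is symmetric, and it is
stationary and ergodic as a factor of an i.i.d.\ sequence.

Given~$r_0$, let~$U_i$ be the part of the double sum with $r>r_0$, and let
$\varrho=\sum_{r>r_0}r\e^{-r/2}$. The remaining part of the double sum is bounded, and
$\proba(U_i\neq0)\leq\varrho$. Let~$H$ be as in~\eqref{eq:sevenm} and $\eta>0$. If~$r_0$ is so large that
$7m\eta\beta_{r_0}^{-\alpha/2}\leq1/2$, then $\eta\sum_{i\in H}v_r(i-u)^\alpha\leq r/2$ for all $r>r_0$
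and all~$u$. For each~$r$, this sum vanishes for all but at most~$r|H|$ values of~$u$. Subadditivity and
independence then give
\begin{equation}
\label{eq:burstmoment}
\E\Big[\exp\Big(\eta\sum_{i\in H}|U_i|^\alpha\Big)\Big]
\leq\prod_{r>r_0}\big(1+\e^{-r}\e^{r/2}\big)^{r|H|}\leq\e^{\varrho|H|}.
\end{equation}
Taking for~$H$ a single window, we see that $\E[\exp(\eta|\Sigma_m-\sum_{i=1}^mZ_i|^\alpha)]$ is finite
for every~$\eta$. This gives Assumption~\ref{as:basics} and $\xi_m^\pm\geq1$. Moreover $\Sigma_m-Z_1$ is
symmetric and independent of~$Z_1$, so $\proba(\Sigma_m>t)\geq\frac12\proba(Z_1>t)$ and
$\bar\xi_m^\pm\leq1$.

\subsubsection*{Decoupling}

Given~$m$ and~$q$, choose~$r_0$ so large that~\eqref{eq:burstmoment} holds with $\eta=1$, and that
$\e^{m\varrho}\leq q(1-m\varrho)$. Let $W_1,\dots,W_j$, with $j\leq k$, be windows of at most~$m$ points
at pairwise distances at least~$r_0L_k$. Let~$E_l$ be an event determined by $(X_i)_{i\in W_l}$, and
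let~$E_l'$ be the same event for the sequence $X-U$.

The restrictions of $X-U$ to the different windows are independent of each other and of~$U$. Since
$\e^{-|z-y|^\alpha}\leq\e^{|y|^\alpha}\e^{-|z|^\alpha}$, shifting the variables~$Z_i$ shows that
\[
\proba(E_l\,|\,U)\leq\exp\Big(\sum_{i\in W_l}|U_i|^\alpha\Big)\proba(E_l').
\]
Restricting to the event that~$U$ vanishes on~$W_l$ gives $\proba(E_l)\geq(1-m\varrho)\proba(E_l')$. By
conditional independence and~\eqref{eq:burstmoment},
\[
\proba(E_1\cap\dots\cap E_j)\leq\e^{jm\varrho}\prod_{l=1}^j\proba(E_l')
\leq\prod_{l=1}^j\big(q\,\proba(E_l)\big).
\]
Hence $\ell_k(m,q)\leq r_0L_k$, where~$r_0$ depends only on~$m$ and~$q$.

\subsubsection*{Failure of the upper bound}

Fix $x,\theta>0$ and let $r=\lceil\theta n^\alpha\rceil$, so that $r\leq n$ for large~$n$. If
$\omega_{r,0}=1$, the corresponding burst contributes
$r^{1/\alpha}\beta_r^{1/2}\geq\theta^{1/\alpha}n\beta_r^{1/2}$ to~$\Sigma_n$, and this exceeds~$nx$ for
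large~$n$. The rest of the sum is symmetric and independent of~$\omega_{r,0}$. Therefore
$\proba(S_n>x)\geq\e^{-r}/4$, and
\[
\liminf_{n\to+\infty}\frac1{n^\alpha}\log\proba(S_n>x)\geq-\theta.
\]
Since~$\theta$ is arbitrary, Theorem~\ref{th:sharp} is proved. \qed

\section{Discussion}
\label{sec:discussion}

Under a subexponential moment and summable decoupling, the large deviations of a stationary sequence at
speed~$n^\alpha$ are determined by its finite blocks. The rate function has the same shape as in the
independent case, and dependence changes only the two constants~$\xi^\pm$. These constants come from the
domains of the block free energies. Whether the full principle holds is a separate question, which is
decided by the regularity of the block moments.

Our theorem does not cover fluctuations carried by clusters whose length grows with~$n$. The process of
Section~\ref{sec:sharp} and the Markov chain of Remark~1 show that the constants~$\xi^\pm$ need not
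describe these fluctuations. A theory for such sequences would have to let the block length depend on
the level, and the speed itself may change.

The restriction to real-valued sums is also used in an essential way. In higher dimension, several jumps
may be needed to reach a given point~\cite{GPT}. A lower bound would then have to place several clusters
at once, which probably requires a reverse form of~\eqref{eq:decoupling}. We leave this question open.

\appendix
\section{Two Tauberian results}
\label{sec:appendix}

We say that~$S_n$ satisfies an LDP at speed~$n^\alpha$ with a lower semicontinuous rate function
$J:\R\to[0,+\infty]$ if, for all open sets~$O$ and closed sets~$F$,
\[
\liminf_{n\to+\infty}\frac1{n^\alpha}\log\proba(S_n\in O)\geq-\inf_OJ,\qquad
\limsup_{n\to+\infty}\frac1{n^\alpha}\log\proba(S_n\in F)\leq-\inf_FJ.
\]
The definition is the same for other speeds and in~$\R^N$. A rate function is good if its sublevel sets
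are compact.

For a real random variable~$Y$, let~$\xi_Y$ and~$\bar\xi_Y$ be the lower and upper limits of
$-y^{-1}\log\proba(Y>y)$ as $y\to+\infty$. We assume $\xi_Y>0$, and we set $a_k=\E[Y_+^k]/k!$ and
$\hat\xi_Y=\limsup_ka_k^{-1/k}$. The first lemma is a quantitative form of the classical equivalence
between tail and moment asymptotics~\cite{Kasahara}.

\begin{lemma}
\label{lem:moments}
It holds $\xi_Y\leq\hat\xi_Y\leq\bar\xi_Y$. For each $\eps\in(0,1)$ there is $\eps'>0$, independent
of~$Y$, such that if $\xi_Y<+\infty$ and $\hat\xi_Y\leq(1+\eps')\xi_Y$, then
$\bar\xi_Y\leq\xi_Y(1+2\eps)/(1-\eps)$.
\end{lemma}

\begin{proof}
We have
\[
a_k=\int_0^{+\infty}\frac{y^{k-1}}{(k-1)!}\,\proba(Y>y)\,dy.
\]
Up to a multiplicative constant, $\proba(Y>y)$ is bounded on $[0,+\infty)$ from above by $\e^{-\eta y}$
if $\eta<\xi_Y$, and from below by $\e^{-\eta y}$ if $\eta>\bar\xi_Y$. This gives the first claim.

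For the second, we may assume $\xi_Y=1$ by scaling. Let~$\Gamma_k$ be a sum of~$k$ independent standard
exponential variables. Chernoff's bound gives $\proba(|\Gamma_k-k|>\eps k/2)\leq2\e^{-2c_\eps k}$ for some
$c_\eps>0$. Choose $\eta<1$ with $\eta\geq\max(1-\eps/4,\e^{-c_\eps})$. The part of the integral where
$|y-k|>\eps k$ is at most
\[
C\eta^{-k}\,\proba\big(|\Gamma_k/\eta-k|>\eps k\big)\leq2C\e^{-c_\eps k}.
\]
Take $\eps'>0$ with $\log(1+\eps')<\min(c_\eps,\eps)$. If $\hat\xi_Y\leq1+\eps'$, the remaining part of
the integral is at least~$\e^{-\eps k}$ for large~$k$. It is also at most
$\e^{(1+\eps)k}\,\proba(Y>(1-\eps)k)$. Hence $\proba(Y>(1-\eps)k)\geq\e^{-(1+2\eps)k}$ for all large
integers~$k$, and the claim follows by monotonicity.
\end{proof}

The second lemma uses the one-variable tilt of~\cite{F22}. We replace the concentration step of that
paper by convergence in law of the tilted variable. Related criteria based on Karamata's theorem are
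given in~\cite{BF}.

\begin{lemma}
\label{lem:second}
Assume $\xi_Y<+\infty$ and let $\lambda(\eta)=\log\E[\e^{\eta Y}]$. If $\lambda'\to+\infty$ and
$\lambda''/(\lambda')^2\to v\in[0,+\infty)$ as $\eta\uparrow\xi_Y$, then $\bar\xi_Y=\xi_Y$.
\end{lemma}

\begin{proof}
Near~$\xi_Y$, the function $u=1/\lambda'$ satisfies $u\to0$ and $u'\to-v$. In particular
$u(\eta)\leq(v+1)(\xi_Y-\eta)$. For $|s|\leq1/(2v+2)$, the point $\eta+su(\eta)$ therefore stays
below~$\xi_Y$, and $u(\eta+su(\eta))/u(\eta)\to1-vs$ uniformly in~$s$. It follows that
\[
\lambda(\eta+su(\eta))-\lambda(\eta)=\int_0^s\frac{u(\eta)}{u(\eta+ru(\eta))}\,dr
\xrightarrow[\eta\uparrow\xi_Y]{}\int_0^s\frac{dr}{1-vr}.
\]
The left hand side is the cumulant generating function of $u(\eta)Y$ under the tilted measure
$d\proba_\eta=\e^{\eta Y-\lambda(\eta)}d\proba$. The limit is that of the Gamma law with mean one and
variance~$v$, or of the constant one if $v=0$. Thus $u(\eta)Y$ converges in law to a variable whose
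support contains~$1$.

Given $\eps\in(0,1)$, there is consequently $c>0$ such that $\proba_\eta(|u(\eta)Y-1|<\eps)\geq c$
for~$\eta$ close to~$\xi_Y$. For large~$y$, choose~$\eta$ with $\lambda'(\eta)=y$. Then
\[
\proba\big(Y>(1-\eps)y\big)\geq c\,\e^{\lambda(\eta)-\xi_Y(1+\eps)y}.
\]
Since~$\lambda$ is increasing near~$\xi_Y$, we get $\bar\xi_Y\leq\xi_Y(1+\eps)/(1-\eps)$, and we let
$\eps\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBLZ} M.~Bazhba, J.~Blanchet, R.~J.~A. Laeven, and B.~Zwart.
Large deviations asymptotics for unbounded additive functionals of diffusion processes.
arXiv:2202.10799, 2022.

\bibitem{BF} S.~Benaim and P.~Friz.
Smile asymptotics II: models with known moment generating functions.
\emph{J. Appl. Probab.}, 45, 2008.

\bibitem{Borovkov} A.~A. Borovkov.
Large deviation probabilities for random walks with semiexponential distributions.
\emph{Siberian Math. J.}, 41, 2000.

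\bibitem{BD} P.~J. Brockwell and R.~A. Davis.
\emph{Time Series: Theory and Methods}. Springer, second edition, 1991.

\bibitem{BKLP} F.~Brosset, T.~Klein, A.~Lagnoux, and P.~Petit.
Large deviations at the transition for sums of Weibull-like random variables.
arXiv:2007.08164, 2020.

\bibitem{Bryc} W.~Bryc.
On large deviations for uniformly strong mixing sequences.
\emph{Stochastic Process. Appl.}, 41, 1992.

\bibitem{CDP} W.-K. Chen, N.~Dafnis, and G.~Paouris.
Improved Hölder and reverse Hölder inequalities for Gaussian random vectors.
\emph{Adv. Math.}, 280, 2015.

\bibitem{CK} T.~Chiyonobu and S.~Kusuoka.
The large deviation principle for hypermixing processes.
\emph{Probab. Theory Related Fields}, 78, 1988.

\bibitem{DZ} A.~Dembo and O.~Zeitouni.
\emph{Large Deviations Techniques and Applications}. Springer, 2010.

\bibitem{F22} G.~Ferré.
A subexponential version of Cramér's theorem. arXiv:2206.05791, 2022.

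\bibitem{F24} G.~Ferré.
Heavy tailed large deviations for time averages of diffusions: the Ornstein--Uhlenbeck case.
arXiv:2402.16992, 2024.

\bibitem{GPT} N.~Gantert, J.~Prochno, and P.~Tuchel.
Large deviations for sums of multivariate stretched-exponential random variables: the few-big-jumps
principle. arXiv:2602.01168, 2026.

\bibitem{GRR} N.~Gantert, K.~Ramanan, and F.~Rembart.
Large deviations for weighted sums of stretched exponential random variables.
\emph{Electron. Commun. Probab.}, 19, 2014.

\bibitem{Gross} L.~Gross.
Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97, 1975.

\bibitem{GRS} F.~Guerra, L.~Rosen, and B.~Simon.
The $P(\phi)_2$ Euclidean quantum field theory as classical statistical mechanics.
\emph{Ann. of Math.}, 101, 1975.

\bibitem{Jirak} M.~Jirak.
Optimal Cramér-type moderate deviation principles, optimal transport and weak dependence.
arXiv:2612.02925, 2026.

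\bibitem{Kasahara} Y.~Kasahara.
Tauberian theorems of exponential type. \emph{J. Math. Kyoto Univ.}, 18, 1978.

\bibitem{Lehtomaa} J.~Lehtomaa.
Large deviations of means of heavy-tailed random variables with finite moments of all orders.
\emph{J. Appl. Probab.}, 54, 2017.

\bibitem{Meerson} B.~Meerson.
Anomalous scaling of dynamical large deviations of stationary Gaussian processes.
arXiv:1909.01858, 2019.

\bibitem{MPR} F.~Merlevède, M.~Peligrad, and E.~Rio.
A Bernstein type inequality and moderate deviations for weakly dependent sequences.
\emph{Probab. Theory Related Fields}, 151, 2011.

\bibitem{MR} T.~Mikosch and I.~Rodionov.
Precise large deviations for dependent subexponential variables. \emph{Bernoulli}, 27, 2021.

\bibitem{MW} T.~Mikosch and O.~Wintenberger.
Precise large deviations for dependent regularly varying sequences.
\emph{Probab. Theory Related Fields}, 156, 2013.

\bibitem{MS} T.~S. Motzkin and E.~G. Straus.
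Maxima for graphs and a new proof of a theorem of Turán. \emph{Canad. J. Math.}, 17, 1965.

\bibitem{Nagaev} A.~V. Nagaev.
Integral limit theorems taking large deviations into account when Cramér's condition does not hold, I
and II. \emph{Theory Probab. Appl.}, 14, 1969.

\bibitem{SSS} J.~P. Schmidt, A.~Siegel, and A.~Srinivasan.
Chernoff--Hoeffding bounds for applications with limited independence.
\emph{SIAM J. Discrete Math.}, 8, 1995.

\end{thebibliography}

\end{document}
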